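# Rank-Penalized Low-Rank Representation With Bounded Column Losses: The Ratio e/(e−1) Is Optimal Unless Vertex Cover Can Be Approximated Below Two

Claude

*Autonomous unpublished manuscript*

***Abstract*— Low-rank representation with nonconvex column losses is usually solved by methods that are only known to reach a critical point. This article determines how close to the global minimum an efficient method can come. We consider the rank penalty, arbitrary data with n columns, an arbitrary dictionary, and any continuous nondecreasing loss that is concave in the squared residual. A deterministic scheme attains the ratio (1+ε)e/(e−1) in ⌈n/ε⌉ iterations, each using one singular value decomposition. For every bounded loss in this class, with the regularization weight part of the input, any constant ratio below e/(e−1) would yield a ratio below two for vertex cover. Such a ratio is NP-hard to attain under the unique games conjecture and, by a recent preprint, without it. The bounded losses include MCP, SCAD, and the L₂,₀-norm with a quadratic noise term. For these losses, the upper and lower bounds match along the entire trade-off between rank and loss.**

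***Index Terms*— Approximation algorithms, global optimality, hardness of approximation, low-rank representation, nonconvex losses.**

## I. Introduction

Low-rank representation (LRR) explains a data matrix $\mathbf D\in\mathbb R^{m\times n}$ by a dictionary $\mathbf A$, low-rank coefficients $\mathbf Z$, and column-sparse errors $\mathbf E$ [2]. Zhang *et al.* [1] study a general nonconvex framework whose LRR instance has the form

$$\min_{\mathbf Z,\mathbf E}\ \lambda\sum_i f(\sigma_i(\mathbf Z))+\sum_j g_0(\|\mathbf E_j\|)+\frac\gamma2\|\mathbf{AZ}+\mathbf E-\mathbf D\|_F^2. \tag{1}$$

Here $\gamma=\infty$ stands for the constraint $\mathbf{AZ}+\mathbf E=\mathbf D$. Common penalties are the $L_q$-norm, the minimax concave penalty (MCP) [3], and the smoothly clipped absolute deviation (SCAD) [4]. Eliminating $\mathbf E$ gives

$$\min_{\mathbf Z}\ F(\mathbf Z)=\underbrace{\lambda\sum_i f(\sigma_i(\mathbf Z))}_{R(\mathbf Z)}+\underbrace{\sum_j g(\|\mathbf d_j-\mathbf A\mathbf z_j\|)}_{L(\mathbf Z)}, \tag{2}$$

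where $g(s)=\min_{\sigma\ge0}\{g_0(\sigma)+\frac\gamma2(s-\sigma)^2\}$. The case $R=\lambda\operatorname{rank}$ is the problem from which [1] starts, and which the spectral surrogates are meant to solve. Earlier work follows two lines.

1) *Convergence and recovery.* Splitting methods converge to critical points under suitable conditions [1], [5], and reweighted least squares has similar guarantees [6]. Convex programs recover planted solutions under incoherence assumptions [7]. Neither type of result bounds $F$ on general data. For example, take $m=1$, $\mathbf A=1$, the rank penalty, MCP with supremum one, and $n$ equal large columns. Then $\mathbf Z=\mathbf 0$ is a strict local minimizer of value $n$, whereas $F(\mathbf D)=\lambda$.

2) *Worst-case approximation.* For principal component analysis (PCA) with outliers, Bhaskara and Kumar [8] lose a logarithmic factor in the rank. This yields an $O(\log n)$ ratio for (2) with the rank penalty, $\mathbf A=\mathbf I$, and a capped quadratic loss. Other algorithms need an assumption on the inlier error [9], a loss of at least linear growth [10], or time exponential in the dimension [11]. The bicriteria lower bounds in [8], [12] rest on small set expansion or dense subgraph assumptions. None of these works identifies an optimal ratio for (2).

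**TABLE I. Guarantees for low-rank plus column-sparse models**

| Work | Restriction | Guarantee | Matching lower bound |
|---|---|---|---|
| [1] | coercivity, KŁ property | critical point | no |
| [7] | incoherence, few outliers | recovery | no worst-case ratio |
| [8] | rank, capped quadratic loss | ratio $O(\log n)$ | no |
| [10] | loss of at least linear growth | bicriteria | no |
| this work | rank, loss concave in the squared residual | ratio $(1+\varepsilon)e/(e-1)$ | yes, for bounded losses, from vertex cover |

### A. Notations

Columns are written $\mathbf d_j,\mathbf z_j$, and $\mathbf d_j^\perp$ is the component of $\mathbf d_j$ orthogonal to the range of $\mathbf A$. We write $\mathbf A^+$ for the pseudoinverse, $\mathbf P_U$ for the orthogonal projector onto $U$, and $a_+=\max(a,0)$. Upper bounds count singular value decompositions (SVDs) and scalar operations on the penalties; Remark 1 treats finite precision. Lower bounds concern rational inputs and outputs, with $\lambda$ part of the input.

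*Hypothesis VC* states that no polynomial-time algorithm approximates minimum vertex cover within a constant smaller than two. It follows from P≠NP and the unique games conjecture [13]. The preprint [14] derives it from P≠NP alone. Our reduction uses neither result.

### B. Contributions

Say that an algorithm has *guarantee $(t,c)$* if its output satisfies

$$c\,F(\widehat{\mathbf Z})\le t\,R(\mathbf Z)+L(\mathbf Z)\qquad\text{for all }\mathbf Z. \tag{3}$$

For $t=1$, this is the usual approximation ratio $1/c$.

1) For the rank penalty, every dictionary, and every continuous loss concave in the squared residual, we attain (3) for all $t>0$ and $c<1-e^{-t}$. Up to a small additive error, the same holds for bounded concave spectral penalties when $\mathbf A=\mathbf I$ and the loss is a capped quadratic.

2) Under Hypothesis VC, no $c>1-e^{-t}$ is attainable for any bounded loss in this class, or for the logarithmic loss. This is the main result, and it holds for every bounded concave spectral penalty.

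3) The reduction also gives bicriteria hardness of PCA with outliers under Hypothesis VC, in place of small set expansion.

*Outline:* Section II gives the assumptions and the algorithm. Section III proves the two bounds. Section IV applies them to concrete models, and Section V concludes.

## II. Problem Formulation

Call $f:[0,\infty)\to[0,\infty)$ *admissible* if $f(0)=0$, $f\not\equiv0$, and $u\mapsto f(\sqrt u)$ is nondecreasing and concave. MCP, SCAD, the powers $s^q$ with $0<q\le2$, and the indicator $1[s>0]$ are admissible. The indicator gives the rank. We assume the following.

**A1:** $f$ is admissible and $\sup f=1$.

**A2:** $g$ is admissible and continuous at zero. If $g$ is bounded, it is normalized by $\sup g=1$.

For admissible $f$ and $v>0$,

$$\min_{\sigma\ge0}\{f(\sigma)+v(s-\sigma)^2\}=\min\Big\{vs^2,\ \inf_{a,\beta}\Big(a+\frac{\beta v}{\beta+v}s^2\Big)\Big\}, \tag{4}$$

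where $a,\beta\ge0$ range over the pairs with $f(\sigma)\le a+\beta\sigma^2$ for all $\sigma$. This holds because $f$ is the infimum of these majorants on $(0,\infty)$.

The right side of (4) is concave in $s^2$ and continuous at zero. Thus, after normalization, A2 holds in (2) whenever $g_0$ is admissible and either $\gamma<\infty$ or $g_0$ is continuous. In particular, the $L_{2,0}$-norm with finite $\gamma$ gives $g(s)=\min(1,\gamma s^2/2)$.

The algorithm applies in two settings.

**S1:** $R=\lambda\operatorname{rank}$, with any $\mathbf A$ and any $g$ satisfying A2.

**S2:** $\mathbf A=\mathbf I$ and $g(s)=\min(1,vs^2)$, with any $f$ satisfying A1.

Each column carries a *budget* $y_j>0$. Put $G(u)=g(\sqrt u)$. If $y_j<\sup G$, let $x_j$ solve $G(x_j)=y_j$, and let $w_j\in(0,\infty)$ be the right derivative of $G$ at $x_j$. Otherwise, put $x_j=w_j=0$. Concavity gives, for all $u\ge0$,

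$$G(u)\le y_j+w_j(u-x_j), \tag{5}$$

$$G(u)\le y_j\ \Longrightarrow\ w_ju\le w_jx_j. \tag{6}$$

In S2, every $w_j$ is $0$ or $v$. The weighted subproblem has a standard closed form; see [15] for singular value thresholding.

*Proposition 1:* Assume S1, or S2 with $\mathbf w\in\{0,v\}^n$. Put $\mathbf B=\mathbf A\mathbf A^+\mathbf D\operatorname{Diag}(\mathbf w)^{1/2}$. Then

$$\min_{\mathbf Z}\Big\{R(\mathbf Z)+\sum_jw_j\|\mathbf d_j-\mathbf A\mathbf z_j\|^2\Big\}=\operatorname{tr}\varphi(\mathbf B^T\mathbf B)+\sum_jw_j\|\mathbf d_j^\perp\|^2, \tag{7}$$

where $\varphi$ is concave, does not depend on $\mathbf w$, and satisfies $0=\varphi(0)\le\varphi\le\lambda$. One SVD of $\mathbf B$ gives a minimizer.

*Proof:* In S1, the Eckart–Young theorem gives $\varphi(u)=\min(\lambda,u)$. A minimizer is $\mathbf A^+\mathbf P_U\mathbf D$, where $U$ is spanned by the left singular vectors of $\mathbf B$ with $\sigma_i^2>\lambda$.

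In S2, columns of $\mathbf Z$ with $w_j=0$ can be set to zero, since this increases no singular value. Von Neumann's trace inequality then reduces the problem to scalar thresholding, with $\varphi(u)=\min_{\sigma\ge0}\{\lambda f(\sigma)+(\sqrt u-\sqrt v\sigma)^2\}$. This function is concave by (4). ∎

We divide the value (7) among the columns, and define their *shares* and *deficits* by

$$\tau_j=[\varphi(\mathbf B^T\mathbf B)]_{jj}+w_j\|\mathbf d_j^\perp\|^2,\qquad \xi_j=(\tau_j-w_jx_j)_+. \tag{8}$$

In S1, $\tau_j$ is the weighted squared residual of column $j$ plus $\lambda$ times its leverage score in the retained singular space. An outlier therefore keeps a large share even after it has attracted the fitted subspace.

> **Algorithm 1** Budget Scheme for Problem (2)
>
> **Input:** $\mathbf D$, $\mathbf A$, $\lambda$, $t>0$, $\varepsilon\in(0,1]$.
>
> **Initialization:** $K=\lceil\max(t,n/\varepsilon)\rceil$, $\eta=t/K$, $y_j=g(\|\mathbf d_j^\perp\|)+\eta\lambda$.
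>
> **For** $k=0,\dots,K-1$ **do**
> 1. Compute $x_j,w_j$ from $y_j$ for all $j$.
> 2. Compute a minimizer $\mathbf Z_k$ of (7) and the deficits (8).
> 3. Set $y_j\leftarrow y_j+\eta\xi_j$ for all $j$.
>
> **Output:** the matrix $\widehat{\mathbf Z}$ with the least $F$ among $\mathbf 0,\mathbf Z_0,\dots,\mathbf Z_{K-1}$.

The tangent weights are those of reweighted least squares [6]. Rising charges come from primal–dual covering algorithms [16], and leverage scores appear in robust subspace recovery in [12]. The recursion producing $1-e^{-t}$ is familiar from continuous greedy methods [17].

## III. Main Approximation Results

The analysis has five parts.

1) We bound the shares of every set of columns and deduce the upper bound (Lemma 1 and Theorem 1).
2) We turn the loss into a staircase by using rescaled copies of each column (Lemma 2).
3) We encode a graph in a data matrix with many scales, so that a large independent set gives a cheap solution (Lemma 3).
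4) We extract an independent set from every cheap solution (Lemmas 4 and 5).
5) We deduce the matching lower bound (Theorem 2).

### A. Upper Bound

*Lemma 1:* Under the assumptions of Proposition 1, for every set $T$ of columns and every $\mathbf Z$,

$$\sum_{j\in T}\tau_j\le R(\mathbf Z)+\sum_{j\in T}w_j\|\mathbf d_j-\mathbf A\mathbf z_j\|^2.$$

*Proof:* Let $\mathbf M=\mathbf B^T\mathbf B$. Take an orthonormal eigenbasis of the principal submatrix $\mathbf M_{TT}$ and extend its vectors by zeros. Each such vector $\mathbf u$ satisfies $\mathbf u^T\varphi(\mathbf M)\mathbf u\le\varphi(\mathbf u^T\mathbf M\mathbf u)$ by Jensen's inequality. Summing gives $\sum_{j\in T}[\varphi(\mathbf M)]_{jj}\le\operatorname{tr}\varphi(\mathbf M_{TT})$. Now apply (7) with the weights outside $T$ set to zero. ∎

*Theorem 1 (Global Guarantee):* In S1 and S2, Algorithm 1 satisfies

$$(1-e^{-t})F(\widehat{\mathbf Z})\le tR(\mathbf Z)+L(\mathbf Z)+\varepsilon t\lambda\qquad\text{for all }\mathbf Z. \tag{9}$$

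In S1, it has guarantee $((1+\varepsilon)t,\,1-e^{-t})$. For $t=1$, it then gives $F(\widehat{\mathbf Z})\le(1+\varepsilon)\frac e{e-1}\inf F$ in $\lceil n/\varepsilon\rceil$ iterations.

*Proof:* Let $\alpha=F(\widehat{\mathbf Z})$, and let $Y_k$ be the total budget after $k$ updates. By (5), (7), and (8), at iteration $k$,

$$\alpha\le F(\mathbf Z_k)\le Y_k+\sum_j(\tau_j-w_jx_j)\le Y_k+\frac{Y_{k+1}-Y_k}\eta.$$

Hence $\alpha-Y_{k+1}\le(1-\eta)(\alpha-Y_k)$, and

$$Y_K\ge(1-e^{-t})\alpha. \tag{10}$$

Fix $\mathbf Z$ and put $r_j=\|\mathbf d_j-\mathbf A\mathbf z_j\|^2\ge\|\mathbf d_j^\perp\|^2$. Since $y_j\ge G(\|\mathbf d_j^\perp\|^2)$ throughout, (6) and $\varphi\le\lambda$ give $\xi_j\le\lambda$. Consequently, at the first time that $y_j\ge G(r_j)$, we have $y_j\le G(r_j)+\eta\lambda$. This includes the case in which that time is the initialization.

All later increments are paid for by $R(\mathbf Z)$. Indeed, at any iteration let $T=\{j:y_j\ge G(r_j),\ \xi_j>0\}$. Lemma 1 and (6) give

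$$\sum_{j\in T}\xi_j\le R(\mathbf Z)+\sum_{j\in T}w_j(r_j-x_j)\le R(\mathbf Z).$$

Therefore $Y_K\le L(\mathbf Z)+n\eta\lambda+K\eta R(\mathbf Z)$. Together with (10), this proves (9).

In S1, a nonzero $\mathbf Z$ has $R(\mathbf Z)\ge\lambda$, which absorbs the additive term. For $\mathbf Z=\mathbf 0$, use $\alpha\le F(\mathbf 0)$. ∎

*Remark 1:* Suppose that each deficit is computed within $\zeta$ and kept nonnegative, and that the subproblems and objective values are computed within $n\zeta$. The same proof gives (9) with an extra term $O((1+t)n\zeta)$. The function $\varphi$ is 1-Lipschitz, so no spectral gap is needed to reach this accuracy. For MCP, SCAD, and capped quadratics with rational parameters, polynomially many bits therefore suffice.

### B. Construction of the Hard Instances

Fix $t>0$, an integer $h\ge2$, and $\delta$ such that $1/\delta\ge3$ is an integer. Put

$$\rho=1-2^{-h},\qquad \ell=\lceil t2^h\rceil,\qquad p=h\ell,$$

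$$\pi_0=\rho^\ell,\qquad \pi_i=(1-\rho)\rho^{\ell-i}\ \ (1\le i\le\ell),\qquad H_i=\sum_{j=i}^\ell\pi_j.$$

Then $\pi_0+\dots+\pi_i=\rho^{\ell-i}$, $H_0=1$, $H_{\ell+1}=0$, and every $2^p\pi_i$ is an integer. Fix also a rational $\theta>0$ with $f(\theta)\ge1-\delta$.

*Lemma 2:* Let $\Lambda\ge2$ be an integer, and assume one of the following.

(i) $g$ is nondecreasing with values in $[0,1]$, $g(0)=0$, and rationals $0<\theta_-<\theta_+$ are given with $g(\theta_-)\le\delta$ and $g(\theta_+)\ge1-\delta$.

(ii) $g(s)=\log_2(1+s)$.

(iii) $g(s)=s^q$, where $q>0$ and $(2\Lambda)^q<1+\delta$.

Then there are rationals $s_0>\dots>s_\ell>0$ and $\kappa>0$, and a finite list $\Omega$ of positive rationals, such that the functions

$$\psi^+(s)=\frac1\kappa\sum_{\omega\in\Omega}g(\omega s),\qquad \psi^-(s)=\frac1\kappa\sum_{\omega\in\Omega}g((\omega s-\theta)_+)$$

satisfy

$$\psi^+(\Lambda s_i)\le H_i+\delta,\qquad \psi^-(s_i/\Lambda)\ge H_i-\delta\qquad(0\le i\le\ell). \tag{11}$$

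In (i) and (ii), these numbers are computable in time polynomial in the bit lengths of $\Lambda$ and $\theta_\pm$.

*Proof:* (i) Take $s_i=(\Lambda^2(\theta_++\theta)/\theta_-)^{-i}$ and $\kappa=2^p$. Let $\Omega$ contain $2^p\pi_j$ copies of $\omega_j=(\theta_++\theta)\Lambda/s_j$ for each $j$. For $j<i$, we have $\omega_j\Lambda s_i\le\theta_-$. For $j\ge i$, we have $\omega_js_i/\Lambda-\theta\ge\theta_+$. These give the two inequalities in (11).

(ii) Take $\Omega=(1)$ and $s_i=2^{\kappa H_i}$, where $\kappa$ is the least multiple of $2^p$ with $\kappa\delta\ge\log_2(2(1+\theta)\Lambda)$. Use $1+\Lambda s_i\le2\Lambda s_i$ and $1+(u-\theta)_+\ge u/(1+\theta)$.

(iii) Take $s_i=H_i^{1/q}$, the single dilation $\omega=2\theta\Lambda/s_\ell$, and $\kappa=\omega^q$. Then $\psi^+(\Lambda s_i)=H_i\Lambda^q$ and $\psi^-(s_i/\Lambda)\ge H_i(2\Lambda)^{-q}$. Thus (11) holds strictly, and it survives rational approximation. ∎

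Every bounded loss satisfying A2 falls under (i).

Now take a simple graph with vertex set $V$, $|V|=\nu$, and maximum degree at most $\Delta$. Put

$$b=(\Delta+1)^p,\qquad N=b/\delta,\qquad \Lambda=\delta^{-1}2^pb(2N)^b,$$

and apply Lemma 2. As in [8], [12], the graph is encoded through the supports of vectors. The product structure and the scales below are what produce the sharp constant.

*Rows.* The rows are indexed by $(v,a)\in V^p\times\{0,1\}^p$, so $m=(2\nu)^p$. Split the $p$ positions into $\ell$ consecutive groups of size $h$. The rows with a fixed $v$ then form a space $X_v=(\mathbb R^{\{0,1\}^h})^{\otimes\ell}$.

*Scales.* Let $\mathbf C$ be the orthogonal projector of $\mathbb R^{\{0,1\}^h}$ onto the vectors with zero sum. On every $X_v$, define

$$\mathbf P_i=\mathbf I^{\otimes i}\otimes\mathbf C^{\otimes(\ell-i)}\ \ (0\le i\le\ell),\qquad \boldsymbol\Gamma=\sum_{i=0}^\ell s_i(\mathbf P_i-\mathbf P_{i-1}),$$

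with $\mathbf P_{-1}=\mathbf 0$. The projectors $\mathbf P_i$ increase to the identity, and $\dim\mathbf P_iX_v=2^p\rho^{\ell-i}$.

*Test vectors.* For $u\in V^p$, let the block $E_u$ consist of the rows $(v,a)$ such that, at each position $k$,

$$(a_k=1\text{ and }v_k=u_k)\quad\text{or}\quad(a_k=0\text{ and }v_k\text{ is adjacent to }u_k). \tag{12}$$

Thus $|E_u|\le b$. The $N$ test vectors of this block are supported on $E_u$, with entries $(1,z,\dots,z^{|E_u|-1})$ for $z=1/N,2/N,\dots,1$. Each has norm at most $\sqrt b$.

*Columns.* The matrix $\mathbf D$ has one column $\omega\boldsymbol\Gamma\mathbf x$ for every block, every test vector $\mathbf x$ of that block, and every $\omega\in\Omega$. Finally, define $\lambda$ by

$$\lambda m=\kappa\nu^pN. \tag{13}$$

For fixed $t,h,\delta$, the construction takes polynomial time in cases (i) and (ii). It also does so in case (iii) when $\Delta$ and $q$ are fixed, since the numbers in Lemma 2 are then constants.

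In Lemmas 3 and 5, either $\mathbf A=\mathbf I$ and $f$ satisfies A1, or $\mathbf A=\mathbf D$ and $R=\lambda\operatorname{rank}$.

### C. Lower Bound

*Lemma 3:* If the graph has an independent set $I$ with $|I|\ge(\frac12-\delta)\nu$, then some $\mathbf Z$ satisfies

$$\operatorname{rank}\mathbf Z\le\rho^\ell m,\qquad L(\mathbf Z)\le\big(1-(1+t)\rho^\ell+(p+1)\delta\big)\lambda m.$$

*Proof:* For $v\in V^p$ and a group $l$, define the *forbidden string* $a^{v,l}\in\{0,1\}^h$. Its bit at position $k$ of the group is $0$ if $v_k\in I$ and $1$ otherwise. Let $U_0$ be spanned by the coordinate vectors of the rows $(v,a)$ in which no group of $a$ equals its forbidden string. Then $U=\boldsymbol\Gamma U_0$ has dimension $\rho^\ell m$.

For $u\in V^p$, let $i(u)$ be the largest $i\in\{0,\dots,\ell\}$ such that each of the first $i$ groups of $u$ contains a vertex of $I$. Suppose that $u_k\in I$ and $(v,a)\in E_u$. By (12) and independence, either $a_k=1$ and $v_k\in I$, or $a_k=0$ and $v_k\notin I$. In both cases, $a_k$ differs from the forbidden bit. Hence every row of $E_u$ avoids the forbidden strings in its first $i(u)$ groups.

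Let $\mathbf x$ be a test vector of $E_u$, and write $i=i(u)$. If $i=\ell$, then $\mathbf x\in U_0$. Otherwise, within each $X_v$, apply the map

$$\mathbf Q_{v,l}\mathbf y=\mathbf y-\mathbf y(a^{v,l})\mathbf 1$$

to every tensor factor $l>i$, and call the result $\mathbf x'$. This map sets the forbidden coordinate to zero, so $\mathbf x'\in U_0$. Since $\mathbf C\mathbf Q_{v,l}=\mathbf C$, we have $\mathbf P_i(\mathbf x-\mathbf x')=\mathbf 0$. Moreover, $\|\mathbf Q_{v,l}\|\le1+2^{h/2}\le2^h$. It follows that

$$\operatorname{dist}(\boldsymbol\Gamma\mathbf x,U)\le s_{i+1}\|\mathbf x-\mathbf x'\|\le s_{i+1}(1+2^p)\sqrt b\le\Lambda s_{i+1}.$$

Take $\mathbf Z=\mathbf A^+\mathbf P_U\mathbf D$. For both dictionaries, $\mathbf A\mathbf A^+\mathbf D=\mathbf D$, so each residual is at most the distance from that column to $U$. By (11) and (13), for a uniformly random $u$,

$$\frac{L(\mathbf Z)}{\lambda m}\le\delta+\mathbb E\,H_{i(u)+1}=\delta+\sum_{j=1}^\ell\pi_j\Pr[i(u)<j].$$

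The groups meet $I$ independently, each with probability at least $1-(\frac12+\delta)^h\ge\rho-h\delta$. Thus $\Pr[i(u)<j]\le1-\rho^j+p\delta$. The claim follows from

$$\sum_{j=1}^\ell\pi_j(1-\rho^j)=1-\rho^\ell-\ell(1-\rho)\rho^\ell$$

and $\ell(1-\rho)\ge t$. ∎

For $S\subseteq V^p$, call $v$ *covered by $S$* if all $2^p$ rows $(v,a)$ belong to $\bigcup_{u\in S}E_u$.

*Lemma 4:* Given $S\subseteq V^p$, either at least $|S|-p\delta\nu^p$ tuples are covered by $S$, or an independent set of size greater than $\delta\nu$ can be found in polynomial time.

*Proof:* Put $S^0=S$. For $k=1,\dots,p$, let $S^k$ consist of the tuples in $S^{k-1}$ whose $k$th vertex can be replaced by a neighbor so as to give another tuple in $S^{k-1}$.

Fix all positions except $k$. The $k$th vertices of the tuples on this line that are removed at step $k$ form an independent set. If one of these sets has more than $\delta\nu$ vertices, return it. Otherwise, each step removes at most $\delta\nu^p$ tuples, and $|S^p|\ge|S|-p\delta\nu^p$.

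Let $v\in S^p$ and $a\in\{0,1\}^p$. Starting from $v$, process the positions $k=p,\dots,1$. If $a_k=0$, replace the $k$th vertex by a neighbor so as to land in $S^{k-1}$. If $a_k=1$, keep the tuple, which lies in $S^k\subseteq S^{k-1}$. The final tuple $u\in S$ satisfies (12). Hence every $v\in S^p$ is covered. ∎

*Lemma 5:* From any rational $\mathbf Z$ with $F(\mathbf Z)<(1-(p+4)\delta)\lambda m$, an independent set of size greater than $\delta\nu$ can be found in polynomial time.

*Proof:* Let $U$ be spanned by the left singular vectors of $\mathbf{AZ}$ with singular values above $\theta$. Then $R(\mathbf Z)\ge(1-\delta)\lambda\dim U$, and every column of $\mathbf{AZ}$ is within $\theta$ of $U$.

For a test vector $\mathbf x$, let $r(\mathbf x,\omega)$ be the residual norm of the column $\omega\boldsymbol\Gamma\mathbf x$, and put

$$\chi(\mathbf x)=\min_{\omega\in\Omega}\frac{r(\mathbf x,\omega)+\theta}\omega.$$

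Then

$$\operatorname{dist}(\boldsymbol\Gamma\mathbf x,U)\le\chi(\mathbf x),\qquad \sum_{\omega\in\Omega}g(r(\mathbf x,\omega))\ge\kappa\,\psi^-(\chi(\mathbf x)). \tag{14}$$

Let $S_i$ consist of those $u$ for which at least $b$ test vectors of $E_u$ satisfy $\chi(\mathbf x)\le s_i/\Lambda$, and put $\mu_i=|S_i|/\nu^p$. These sets are computable by rational comparisons. Apply Lemma 4 to $S_0,\dots,S_\ell$, and suppose that it returns no independent set. We bound the two parts of $F$.

*The loss.* The $s_i$ decrease and $\psi^-$ is nondecreasing. Hence (11) gives

$$\psi^-(s)\ge\sum_i\pi_i\,1[s>s_i/\Lambda]-\delta.$$

Since $b=\delta N$, at most a fraction $\mu_i+\delta$ of the test vectors have $\chi(\mathbf x)\le s_i/\Lambda$. By (13) and (14),

$$\frac{L(\mathbf Z)}{\lambda m}\ge\sum_i\pi_i(1-\mu_i)-2\delta. \tag{15}$$

*The rank.* Let $u\in S_i$, and choose $|E_u|$ of its test vectors with $\chi(\mathbf x)\le s_i/\Lambda$. They form a Vandermonde matrix whose nodes lie in $[0,1]$ and are at least $1/N$ apart. The entries of its inverse are coefficients of Lagrange polynomials, so their absolute values are at most $(2N)^b$. By (14), the coordinate vector $\mathbf e$ of any row in $E_u$ satisfies

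$$\operatorname{dist}(\boldsymbol\Gamma\mathbf e,U)\le b(2N)^bs_i/\Lambda=2^{-p}\delta s_i.$$

Let $v$ be covered by $S_i$, and let $\mathbf y\in\mathbf P_iX_v$ be a unit vector. The vector $\boldsymbol\Gamma^{-1}\mathbf y$ lies in $X_v$ and has norm at most $1/s_i$. Expanding it in the $2^p$ coordinate vectors of $X_v$ gives $\operatorname{dist}(\mathbf y,U)\le\delta$.

For every $v$ covered by some $S_i$, take the largest such $i$ and an orthonormal basis of $\mathbf P_iX_v$. This basis has $2^p(\pi_0+\dots+\pi_i)$ vectors. The spaces $X_v$ are mutually orthogonal, so the union of these bases is orthonormal. By Lemma 4, its size $M\le m$ satisfies

$$M\ge m\sum_i\pi_i(\mu_i-p\delta).$$

Each of its vectors has $\|\mathbf P_U\mathbf y\|^2\ge1-\delta^2$, so $\dim U=\operatorname{tr}\mathbf P_U\ge(1-\delta^2)M$. Therefore

$$\frac{R(\mathbf Z)}{\lambda m}\ge\frac Mm-2\delta\ge\sum_i\pi_i\mu_i-(p+2)\delta. \tag{16}$$

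Adding (15) and (16) gives $F(\mathbf Z)\ge(1-(p+4)\delta)\lambda m$, a contradiction. ∎

*Theorem 2 (Matching Lower Bound):* For all $t>0$ and $c>1-e^{-t}$, there is $\delta>0$ with the following property. Let $f$ satisfy A1. Suppose that a polynomial-time algorithm, given $\mathbf D$ and $\lambda$ with $\mathbf A=\mathbf I$, returns $\widehat{\mathbf Z}$ such that

$$cF(\widehat{\mathbf Z})\le tR(\mathbf Z)+L(\mathbf Z)+\lambda\qquad\text{for all }\mathbf Z. \tag{17}$$

1) If $g$ is bounded and satisfies A2, or if $g(s)=\log_2(1+s)$, then vertex cover has a polynomial-time $(2-2\delta)$-approximation.

2) For every $\Delta$ there is $q_0>0$ such that, if $g(s)=s^q$ with $0<q<q_0$, the same conclusion holds on graphs of maximum degree at most $\Delta$.

For the rank penalty, both statements also hold with $\mathbf A=\mathbf D$.

*Proof:* As $h\to\infty$, we have $\rho^\ell\to e^{-t}$. Choose $h$ with $1-\rho^\ell<c$, and then $\delta$ with

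$$1-\rho^\ell+(p+2)\delta<c\,(1-(p+4)\delta). \tag{18}$$

In part 2), $\Lambda$ is now a constant, and we define $q_0$ by $(2\Lambda)^{q_0}=1+\delta$.

The Nemhauser–Trotter theorem [18] reduces vertex cover, in polynomial time and without worsening the ratio, to an induced subgraph in which every cover contains at least half of the vertices. We may therefore assume that the minimum cover has size at least $\nu/2$. We may also assume $m\ge1/\delta$, since smaller graphs can be solved exactly.

Run the algorithm on the instance of Section III-B, and apply the procedure of Lemma 5 to its output. If this finds an independent set of size greater than $\delta\nu$, return its complement. That cover has fewer than $(1-\delta)\nu$ vertices, so its ratio is at most $2-2\delta$.

Otherwise, return $V$. In this case, the graph has no independent set of size at least $(\frac12-\delta)\nu$. If it had one, Lemma 3, the bound $R\le\lambda\operatorname{rank}$, and (17) would give

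$$cF(\widehat{\mathbf Z})\le\big(1-\rho^\ell+(p+2)\delta\big)\lambda m,$$

and the procedure would have succeeded by (18). Hence the minimum cover exceeds $(\frac12+\delta)\nu$, and the ratio is below $2/(1+2\delta)\le2-2\delta$. ∎

## IV. Consequences for Concrete Models

*Corollary 1 (Exact Threshold):* Assume Hypothesis VC. Let $R=\lambda\operatorname{rank}$, and let $g$ be logarithmic, or bounded and satisfying A2. For every $t>0$, the guarantee $(t,c)$ is attained with $O(n)$ SVDs for each fixed $c<1-e^{-t}$. It is not attainable in polynomial time for any $c>1-e^{-t}$. In particular, the threshold ratio is

$$\frac e{e-1}=1.5819\ldots$$

The same holds in S2 when an additive error $\varepsilon\lambda$ is allowed in (3), for any fixed $\varepsilon\in(0,1]$.

*Proof:* In S1, apply Theorem 1 with $t/(1+\varepsilon)$ in place of $t$, for small $\varepsilon$. In S2, use (9) with a sufficiently small tolerance. Theorem 2 gives the converse. ∎

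**TABLE II. Threshold ratios for (2) with the rank penalty**

| Column loss | Ratio | Source |
|---|---|---|
| squared norm | $1$ | Proposition 1 |
| $L_{2,0}$, $\gamma=\infty$ | $1$ | Remark 2 |
| $L_{2,1}$, $\gamma=\infty$ | at most $5/4$, randomized | Remark 3 |
| $s^q$, $\gamma=\infty$ | tends to $e/(e-1)$ as $q\downarrow0$ | under the assumptions of Remark 2 |
| $L_{2,0}$, any finite $\gamma$ | $e/(e-1)$ | Corollary 1, under VC |
| MCP or SCAD, any $\gamma$ | $e/(e-1)$ | Corollary 1, under VC |
| logarithm, $\gamma=\infty$ | $e/(e-1)$ | Corollary 1, under VC |

*Remark 2:* For the noiseless $L_{2,0}$ loss, (2) minimizes $\lambda\operatorname{rank}(\mathbf D_S)+n-|S|$ over sets $S$ of columns lying in the range of $\mathbf A$. This function is submodular, so it can be minimized in polynomial time [19]. The same matroid structure is used in [12].

For $g(s)=s^q$, the result of [20] applies. Under the unique games conjecture, vertex cover on graphs of degree at most $\Delta$ is NP-hard, under randomized reductions, to approximate within a factor that tends to two as $\Delta\to\infty$. If also NP⊄BPP, Theorems 1 and 2 show that the threshold tends to $e/(e-1)$ as $q\downarrow0$. At $q=0$ it equals one.

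*Remark 3:* For $g(s)=s$, consider a penalized form of the convex program of [21]:

$$\min\ \lambda\operatorname{tr}\mathbf P+\sum_j\|\mathbf d_j-\mathbf P\mathbf d_j\|\qquad\text{s.t. }\ \mathbf 0\preceq\mathbf P\preceq\mathbf A\mathbf A^+.$$

Its value is at most $\inf F$. Take an orthonormal eigenbasis of a minimizer, and include each eigenvector of eigenvalue $a$ in $U$ with probability $\min(1,5a/4)$. Then $\mathbb E\dim U\le\frac54\operatorname{tr}\mathbf P$. The identity

$$\tfrac{25}{16}(1-a)^2-\big(1-\tfrac54a\big)=\tfrac1{16}(5a-3)^2$$

and Jensen's inequality give $\mathbb E\operatorname{dist}(\mathbf d_j,U)\le\frac54\|\mathbf d_j-\mathbf P\mathbf d_j\|$. Thus $\mathbf A^+\mathbf P_U\mathbf D$ has expected ratio at most $5/4$, up to the accuracy of the convex solver.

Finally, PCA with outliers asks for the least squared error $\mathrm{OPT}(k,z)$ of a rank-$k$ fit after at most $z$ columns are discarded. Bhaskara and Kumar [8, Th. 4] proved a qualitative form of the next statement from small set expansion.

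*Corollary 2:* Fix $C,C'\ge1$ and $0\le\beta<e^{-C}$. Under Hypothesis VC, no polynomial-time algorithm always returns a fit of rank at most $Ck$ that discards at most $(1+\beta)z$ columns and has squared error at most $C'\,\mathrm{OPT}(k,z)$.

*Proof:* Use case (i) of the construction with the rank penalty, $\mathbf A=\mathbf I$, and $t=C$. The number of columns is $n=\lambda m$, which does not depend on $\theta_\pm$. Take $\theta_-=1$ and $\theta_+=\lceil C'\rceil n+1$. The losses $1[s>1]$ and $1[s\ge\theta_+]$ both satisfy (i) and give the same instance. Put

$$k=\rho^\ell m,\qquad z=\big\lfloor(1-(1+C)\rho^\ell+(p+1)\delta)n\big\rfloor.$$

Suppose that the graph has an independent set of size at least $(\frac12-\delta)\nu$. Lemma 3 for the first loss gives $\mathrm{OPT}(k,z)\le n$. Every column kept by the algorithm then has residual below $\theta_+$. For the second loss, its output therefore satisfies

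$$F/n\le C\rho^\ell+(1+\beta)z/n\le1-\rho^\ell+\beta+2(p+1)\delta.$$

This is below $1-(p+4)\delta$ for large $h$ and then small $\delta$. Lemma 5 and the argument of Theorem 2 now contradict Hypothesis VC. ∎

## V. Conclusion

For rank-penalized LRR with a bounded continuous loss concave in the squared residual, $O(n/\varepsilon)$ SVDs come within $(1+\varepsilon)e/(e-1)$ of the global minimum on all data. Under Hypothesis VC, this ratio and the whole curve $c=1-e^{-t}$ are optimal. In this sense, MCP and SCAD are among the hardest losses allowed by A2, although the noiseless $L_{2,0}$ problem that they relax is solvable exactly.

Three cases remain open. When both the spectral penalty and the loss are MCP or SCAD, only the lower bound is proved here, and only for $\mathbf A=\mathbf I$. The exact threshold for a fixed power $0<q<2$ is not determined. The entrywise losses of robust matrix completion are not covered.
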